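# The Area Is the Only Summary of a Clustering ROC Curve with a Data-Independent Expected Value

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Area Under the Curve for Clustering (AUCC) has expected value 1/2 for a random partition of any dataset. In supervised learning such a property is unremarkable: with distinct scores and randomly permuted labels, every summary of the ROC curve has an expected value that does not depend on the scores. We show that in clustering the property characterizes AUCC. If a function of the ROC curve has a data-independent expected value for each choice of cluster sizes, then it is an affine function of the area. No regularity is assumed, and two-cluster partitions suffice to force the conclusion. For uniformly continuous functions, datasets in the plane suffice. We also solve the problem for each fixed list of cluster sizes. The rank-based criteria with a data-independent expected value are exactly the linear rank statistics, unless the sizes satisfy one explicit Diophantine equation, in which case they are exactly the statistics of degree at most two.

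## 1 Introduction

A Receiver Operating Characteristics (ROC) curve can be reduced to a number in many ways. Common choices are the area under it, a partial area, the area under its convex hull, and the Youden index, which is its greatest height above the diagonal. In classification, the chance level of each can be tabulated. If the scores are distinct and the labels are randomly permuted, all staircase curves are equally likely, whatever the scores may be.

Jaskowiak, Costa and Campello (2022) brought ROC analysis to internal clustering validation. They rank pairs of objects by similarity and call a pair positive when it lies within a cluster. The resulting area, AUCC, is an affine function of the Gamma index of Baker and Hubert (1975). They proved that its expected value for a random partition is 1/2, for every dataset and all cluster sizes. As they point out, pair labels are dependent, because belonging to the same cluster is a transitive relation. Yerbury et al. (2024) describe AUCC as the only relative validity index known to them that comes with such a theoretical expected value.

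In this paper we ask the converse question: *which other summaries of the curve keep a data-independent chance level when they are moved from classification to clustering?* We show that there are none, apart from affine functions of the area (Theorem 3). This holds even if the chance level may depend on the cluster sizes. No other summary can therefore be centered exactly by a formula or table that ignores the dataset.

The main step is a complete classification for each fixed list of cluster sizes (Theorem 1). It covers every criterion that depends only on the ranks of the within-cluster pairs, including precision–recall criteria. It also determines when the null variance of AUCC is data-independent.

Section 2 reviews related work. Section 3 proves the classification and derives uniqueness for data without ties, with ties, and in the plane. Section 4 examines particular criteria, and Section 5 concludes.

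## 2 Adjustment for Chance in Cluster Analysis

Adjustment for chance is best developed for external indices, which compare two partitions (Hubert and Arabie, 1985). Gösgens et al. (2021) formalize a *constant baseline* property for these and decide it for a long list of indices. We borrow their term for a weaker requirement on internal criteria.

For internal criteria, the easy direction of Theorem 1 is classical. Mantel (1967) computed the permutation mean and variance of statistics that are linear in the pair labels. This class contains AUCC and the equivalent ANOSIM statistic (Clarke, 1993). We know of no earlier converse.

Our proof uses the harmonic analysis that Delsarte (1973) applied to block designs. The equation that appears in degree two is the specialization to partitions of the condition of Alltop (1966) for the copies of a graph to form a 2-design. The new ingredient is an argument that settles all higher degrees, for all cluster sizes.

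## 3 ROC Criteria with a Constant Baseline

A dataset consists of $n\ge4$ points in a Euclidean space. It has $N=\binom n2$ pairs of objects. A *profile* is a list of cluster sizes $n_1\ge\dots\ge n_k\ge1$ with sum $n$ and $2\le k\le n-1$. Put
$$P=\sum_i\binom{n_i}2,\qquad Q=N-P,\qquad m=\min(P,Q),\qquad T=\sum_i n_i(n_i-1)(n_i-2).$$
Note that $Q\ge n-1\ge3$. Given a partition, let $x_e=1$ if the pair $e$ lies within a cluster (a *positive* pair), and $x_e=0$ otherwise (a *negative* pair).

Under the null model, the partition is uniformly distributed among those with the given profile. A criterion has a **constant baseline** for that profile, over a class of datasets, if its expected value is the same for all datasets of size $n$ in the class. The value may depend on the profile.

A dataset is *tie-free* if its $N$ distances are distinct. Listing the labels $x_e$ by increasing distance then gives a sequence
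$$y\in\Omega=\Big\{y\in\{0,1\}^N:\ \sum_r y_r=P\Big\}.$$
The ROC curve starts at $(0,0)$, rises by $1/P$ at each 1, and moves right by $1/Q$ at each 0. Its area is
$$\mathrm{AUCC}=1-\frac{1}{PQ}\Big(\sum_r r\,y_r-\frac{P(P+1)}2\Big).\tag{1}$$
If there are ties, each block of tied pairs is traversed by one straight segment, and (1) holds with mid-ranks in place of $r$.

Every ranking of the pairs, with or without ties, comes from a dataset in $\mathbb R^{n-1}$. To see this well-known fact, prescribe the squared distance $1+\varepsilon r$ for pairs of rank $r$. For small $\varepsilon$, the Gram matrix of the differences from one object is close to that of a regular simplex, and hence positive definite.

### 3.1 Equivalence Between Constant Baseline and Linearity

Call $\varphi:\Omega\to\mathbb R$ *linear* if $\varphi(y)=a_0+\sum_r a_ry_r$ on $\Omega$. Call a profile *exceptional* if
$$(n+1)\,T=4P(P-1).\tag{2}$$

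For clusters of equal size $s$, the left side of (2) minus the right side is $n(s-1)(s-n)\neq0$. Balanced profiles are thus never exceptional. For two clusters we have $T=(n-2)(2N-3Q)$, and the difference is $2Q(P+1-Q)$. A two-cluster profile is thus exceptional exactly when $Q=P+1$, as for $(4,2)$, $(7,4)$ and $(11,7)$. Profiles with $P=1$ are exceptional, so every non-exceptional profile has $m\ge2$.

**Theorem 1.** *Fix a profile and a function $\varphi:\Omega\to\mathbb R$. If the profile is not exceptional, then $\varphi$ has a constant baseline over tie-free datasets if and only if it is linear. If the profile is exceptional, then $\varphi$ has such a baseline if and only if it agrees on $\Omega$ with a polynomial of degree at most two.*

**Corollary 1.** *For a non-exceptional profile, the whole null distribution of $\varphi$ is the same for all tie-free datasets if and only if $\varphi=a+by_r$ for some constants $a,b$ and a single rank $r$.*

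*Proof.* The symmetric group $S_N$ acts on $\mathbb R^\Omega$ by permuting coordinates. For $0\le j\le m$, let $V_j$ be the span of the products $\prod_{i=1}^j(y_{r_i}-y_{r_i'})$ with $2j$ distinct indices. We use the following standard facts (Delsarte, 1973; Filmus, 2016):

- $\mathbb R^\Omega$ is the orthogonal direct sum of $V_0,\dots,V_m$.
- The $V_j$ are irreducible and pairwise non-isomorphic representations of $S_N$.
- The sum of the $V_j$ with $j\le t$ is the space of polynomial functions of degree at most $t$.

Let $p\in\mathbb R^\Omega$ be the null distribution of $y$ for one fixed ranking. The distributions for all rankings are the images $\sigma p$ with $\sigma\in S_N$. So $\varphi$ has a constant baseline exactly when it is orthogonal to
$$U=\operatorname{span}\{\sigma p-p:\sigma\in S_N\}.$$
This space is $S_N$-invariant and orthogonal to the constants. By the facts above, $U=\bigoplus_{j\in J}V_j$ for some $J\subseteq\{1,\dots,m\}$.

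For $j\ge1$, the space $V_j$ contains no nonzero invariant function. Hence $j\in J$ exactly when $p$ has a nonzero projection on $V_j$. Equivalently, there must be $2j$ distinct pairs $e_1,e_1',\dots,e_j,e_j'$ with
$$E\prod_{i=1}^j\big(x_{e_i}-x_{e_i'}\big)\ne0.\tag{3}$$
It remains to determine $J$.

**Degrees one and two.** Every pair has $Ex_e=P/N$, so $1\notin J$.

Suppose $m\geq2$. For $e\ne e'$, the expectation $E\,x_ex_{e'}$ equals $\alpha=T/(n(n-1)(n-2))$ if the pairs share an object, and a fixed number $\beta$ if they are disjoint. If $\alpha=\beta$, every expectation in (3) with $j=2$ is zero. Conversely, for four distinct objects,
$$E(x_{12}-x_{13})(x_{34}-x_{24})=2(\beta-\alpha).$$
So $2\notin J$ exactly when $\alpha=\beta$. This happens exactly when $\alpha$ equals the average of $E\,x_ex_{e'}$ over all $e\neq e'$, which is $P(P-1)/(N(N-1))$. Since $4N(N-1)=(n+1)n(n-1)(n-2)$, the condition is (2).

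**Higher degrees.** We show that $j\in J$ whenever $3\le j\le m$. Fix a partition $\mathcal C=\{C_1,\dots,C_k\}$ with $|C_i|=n_i$, and consider lists of couples $(e_i,e_i')$ in which all pairs are distinct. A partition with our profile *respects* a list if $x_{e_i}\ne x_{e_i'}$ for every $i$. The list is *forcing* if $\mathcal C$ respects it and every partition that respects it has $x_{e_i}=1$ for every $i$.

For a forcing list, the product in (3) takes only the values 0 and 1, and it equals 1 at $\mathcal C$. So it suffices to construct a forcing list of length $j$.

First suppose $n_1\ge3$. We proceed in three stages and stop when the length reaches $j$.

1. Let $t=\min(j,n_1)$. Choose distinct $v_1,\dots,v_t\in C_1$ and an object $h\in C_2$. With indices modulo $t$, put
$$e_i=v_iv_{i+1},\qquad e_i'=v_ih.$$
If $v_{i+1}$ and $h$ share a cluster, then $x_{e_i}=x_{e_i'}$ by transitivity. A respecting partition therefore separates $h$ from every $v_i$. All $e_i'$ are then negative, and the list is forcing.

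2. If we continue, then $t=n_1$. In any respecting partition $C_1$ is a whole cluster, since no cluster has more than $n_1$ objects. Hence the $n_1(n-n_1-1)$ unused pairs joining $C_1$ to objects outside $C_1\cup\{h\}$ are negative. One at a time, couple each positive pair of $\mathcal C$ outside $C_1$ with one of these negative pairs. The list remains forcing. There are enough negative pairs, because
$$\sum_{i\ge2}\binom{n_i}2\le n_1\sum_{i\ge2}(n_i-1)\le n_1(n-n_1-1).$$

3. Now every respecting partition has all the positive pairs of $\mathcal C$. It has only $P$ positive pairs, so it equals $\mathcal C$. We may therefore couple any unused positive pair of $\mathcal C$ with any unused negative pair, and continue up to length $m$.

Finally suppose $n_1=2$. Choose $j$ clusters $\{v_i,w_i\}$ of $\mathcal C$ and put
$$e_i=v_iw_i,\qquad e_1'=v_1w_2,\qquad e_i'=v_1v_i\quad(i\ge2).$$
If $e_1'$ is positive, then $e_2$ and $e_2'$ are both negative. So in a respecting partition $e_1$ is positive, which makes every $e_i'$ negative. This list is forcing, and Theorem 1 is proved.

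**Proof of the corollary.** The distribution of $y_r$ is clearly data-independent. Conversely, suppose the distribution of $\varphi$ is. By Theorem 1, the indicator of each level set of $\varphi$ is linear. Such indicators were classified by Meyerowitz (1992); here is the short argument.

Exchanging a 0 and a 1 shows that $a_r-a_{r'}\in\{0,\pm1\}$ for all ranks $r,r'$. The indicator is therefore a constant plus $\sum_{r\in A}y_r$ for some set $A$. This sum takes $1+\min(|A|,N-|A|,m)$ values. Since $m\ge2$, a nonconstant indicator must be $y_r$ or $1-y_r$. Two sets $\{y_r=b\}$ and $\{y_{r'}=b'\}$ with $r\neq r'$ always intersect, so all level sets use the same $r$. ∎

### 3.2 Uniqueness Property

Let $\mathcal R$ be the set of nondecreasing polygonal curves from $(0,0)$ to $(1,1)$ with rational vertices. A *summary* is an arbitrary function $\Phi:\mathcal R\to\mathbb R$. We write $A(R)$ for the area under $R$.

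A *staircase* is a curve in $\mathcal R$ whose segments are all horizontal or vertical. For a staircase, let $I_0(R)$ and $I_1(R)$ indicate that its first and last segments, respectively, are vertical. These are the labels $y_1$ and $y_N$ of the closest and farthest pairs.

**Theorem 2.** *A summary $\Phi$ has a constant baseline over tie-free datasets for every two-cluster profile if and only if there are constants $a,b,c_0,c_1$ such that*
$$\Phi=a+bA+c_0I_0+c_1I_1\quad\text{on all staircases.}\tag{4}$$

*Proof.* The right side of (4) is linear in $y$, which proves sufficiency. For necessity we compare two families of profiles.

**Choice of profiles.** For $\lambda\in\{1,2\}$ and any integer $q\geq 1$, we claim that some two-cluster profile has $P=\lambda Q$ and $q\mid Q$. For sizes $u,v$, the condition $P=\lambda Q$ reads
$$u^2-(2\lambda v+1)u+v^2-v=0.$$
This equation is symmetric in $u$ and $v$, and its two roots in $u$ add up to $2\lambda v+1$. It is therefore satisfied by consecutive terms of the sequence
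$$z_0=z_1=0,\qquad z_{i+1}=2\lambda z_i-z_{i-1}+1,$$
which increases strictly from $z_1$ on. The recurrence is invertible modulo $q$, so $(z_i,z_{i+1})\equiv(0,0)\pmod q$ infinitely often. This proves the claim. These profiles have $Q\ne P+1$, so they are not exceptional.

**Weights of cells.** For such a profile, divide the unit square into cells of width $1/Q$ and height $1/P$. Index them by column $i$ and row $l$, starting from zero. By Theorem 1, $\Phi=a_0+\sum_r a_ry_r$ on the staircases of this grid.

Changing $(y_r,y_{r+1})$ from $(0,1)$ to $(1,0)$ adds one cell to the region under the curve. That cell has $i+l=r-1$, and $\Phi$ changes by $a_r-a_{r+1}$. Hence $\Phi$ equals its value at the lowest staircase plus the total weight of the cells under the curve, where the weight of a cell depends only on $i+l$.

Now fix $q\ge3$ and group the cells into squares of side $1/q$. The weight $\omega(i,l)$ of a square is the difference of $\Phi$ at two staircases that differ by that square alone. It is therefore the same for $\lambda=1$ and $\lambda=2$.

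Translation by $(\lambda/q,-1/q)$ moves each cell $P/q$ columns right and $P/q$ rows down, so it preserves weights. Whenever the squares concerned exist, we obtain
$$\omega(i,l)=\omega(i+1,l-1),\qquad \omega(i,l)=\omega(i+2,l-1).$$
By the first identity, $\omega$ depends only on $i+l\in\{0,\dots,2q-2\}$. The second applies for $0\le i\le q-3$ and $1\le l\le q-1$, and it shows that the values at $i+l=1,\dots,2q-3$ coincide. Thus all squares have equal weight, except possibly those at the corners $(0,0)$ and $(1,1)$. These two lie under the curve exactly when $I_0=1$ and $I_1=0$, respectively.

This proves (4) on the grid of side $1/q$, with constants that might depend on $q$. However, $1,A,I_0,I_1$ are linearly independent on each such grid, and any two grids have a common refinement. The constants therefore agree. ∎

### 3.3 Ties in Distance Values

Jaskowiak et al. (2022) observe that crossing tied blocks by straight segments preserves the expected value of AUCC. Requiring a constant baseline on tied data removes the two endpoint terms in (4).

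**Theorem 3.** *The following are equivalent for a summary $\Phi$.*

1. *It has a constant baseline over all datasets for every profile.*
2. *It has a constant baseline over all datasets for every two-cluster profile.*
3. *There are constants $a,b$ such that $\Phi=a+bA$ on $\mathcal R$.*

*Proof.* The mid-rank form of (1) shows that statement 3 implies statement 1, which implies statement 2. Assume statement 2. Then (4) holds.

Fix $R\in\mathcal R$ and $\lambda\in\{1,2\}$. Let the segments of $R$ have horizontal and vertical extents $(u_s,v_s)$ for $s=1,\dots,L$, and put
$$\theta_s=\frac{\lambda v_s}{u_s+\lambda v_s}.$$
Let $D$ be a common denominator of the $\theta_s$, and cut each segment into $D$ equal pieces. As in the previous proof, choose a two-cluster profile with $P=\lambda Q$ whose grid contains the endpoints of all pieces. The pieces divide the ranks $1,\dots,N$ into consecutive blocks. When these blocks are tied, $R$ is the curve of any sequence with a fraction $\theta_s$ of ones in each block of segment $s$.

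For $y\in\Omega$, let $\varphi(y)$ be the value of $\Phi$ at the curve of $y$ with these blocks tied. Every assignment of pairs to the blocks comes from a dataset. So $\varphi$ has the same expectation under all rankings, and it is linear by Theorem 1.

Define two random elements of $\Omega$:

- In $Y$, a uniformly chosen fraction $\theta_s$ of the entries of each block of segment $s$ are ones.
- In $Y'$, a uniformly chosen set of $\theta_sD$ blocks of segment $s$ consists entirely of ones, and its other blocks consist entirely of zeros.

The two vectors have the same mean, so $E\varphi(Y)=E\varphi(Y')$. By the mid-rank form of (1), their curves also have the same expected area. The curve of $Y$ is always $R$, and the curve of $Y'$ is always a staircase. Applying (4) to the latter gives
$$\Phi(R)=a+bA(R)+c_0\theta_1+c_1\theta_L.$$

The left side does not depend on $\lambda$. Take a curve that starts with slope one and ends horizontally. Then $\theta_L=0$, while $\theta_1$ is $1/2$ for $\lambda=1$ and $2/3$ for $\lambda=2$. Hence $c_0=0$. Taking $R$ to be the diagonal now gives $c_1=0$. ∎

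### 3.4 Data in the Plane

Theorem 1 requires datasets of high dimension. By Warren (1968), $M$ quadratic polynomials in $\ell\le M$ variables have at most $(8eM/\ell)^\ell$ strict sign patterns. Tie-free datasets in $\mathbb R^d$ therefore give only $\exp(O(nd\log n))$ rankings, each of which imposes one linear condition on $\varphi$. Since $|\Omega|\ge2^m$, nonlinear solutions exist for large $n$ if $m$ is of order $n^2$ and $d=o(n/\log n)$.

One might suspect that uniqueness is also an effect of high dimension. It is not.

**Theorem 4.** *Let $\Phi$ be a summary that is uniformly continuous in the Hausdorff distance. If $\Phi$ has a constant baseline over tie-free datasets in $\mathbb R^2$ for every profile, then $\Phi=a+bA$ for some constants $a,b$.*

*Proof.* We use the profiles with $P$ clusters of size two and $n-2P$ singletons. The positive pairs then form a uniformly random matching with $P$ edges.

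Let $F_P(u_1,\dots,u_P)$ be the value of $\Phi$ at the staircase that rises by $1/P$ at each abscissa $u_i$. It extends to a continuous symmetric function on $[0,1]^P$. Positive pairs with ranks $r_1<\dots<r_P$ give $u_i=(r_i-i)/Q$.

**An exchange identity.** Fix $2\le j\le P$. Take $3j+1$ distinct *marked* objects $h,v_i,w_i,w_i'$, and put
$$e_i=w_iw_i',\qquad e_i'=hv_i\qquad(1\le i\le j).$$
Call a ranking *switchable* if, for every $S\subseteq\{1,\dots,j\}$, exchanging the ranks of $e_i$ and $e_i'$ for all $i\in S$ gives the ranking of a tie-free planar dataset. Let $\Phi_S$ be the value of the summary under that ranking. By hypothesis,
$$E\sum_S(-1)^{|S|}\Phi_S=0.\tag{5}$$

For a given matching, the sum cancels unless $x_{e_i}\ne x_{e_i'}$ for all $i$. The pairs $e_i'$ share the object $h$, so a matching contains at most one of them. A contributing matching thus contains $\{e_1,\dots,e_j\}$ or one of the $j$ sets obtained by replacing a single $e_i$ with $e_i'$. These $j+1$ sets are equally likely to be contained in the matching, and each replacement reverses the sign of the alternating sum.

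Suppose $n\to\infty$ along switchable rankings in which the ranks of $e_i$ and $e_i'$, divided by $N$, tend to $u_i$ and $u_i'$. Condition on the matching containing one of the $j+1$ sets. Its other $P-j$ edges, in random order, are independent uniform pairs conditioned on a disjointness event whose probability tends to one. Their normalized ranks therefore converge to independent uniform variables, and with probability tending to one they include no $e_i$ or $e_i'$. Dividing (5) by the probability of containing one such set and taking the limit gives
$$(1-j)\,\Delta G_j(u,u')=0,\qquad\text{where}\quad G_j=\int F_P\,du_{j+1}\cdots du_P.\tag{6}$$
Here $\Delta G_j(u,u')$ is the sum of $G_j$ over the $2^j$ choices of $u_i$ or $u_i'$ in coordinate $i$, with a factor $-1$ for each choice of $u_i'$.

**Switchable rankings.** Choose $M\geq2$ *sites* in the plane with distinct mutual distances $\rho_1<\dots<\rho_K$, where $K=\binom M2$. Choose indices $t_1,\dots,t_j\in\{1,\dots,K\}$, allowing repetitions.

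Place the marked objects one at a time so that $|e_i|=|e_i'|=\rho_{t_i}$, while every other new distance is positive and equal to no other distance. This is possible because each step forbids only finitely many points, lines and circles. If the new object must lie on a prescribed circle, the forbidden circles have other centers, so only finitely many positions on it are excluded.

Replace each site $s$ by $\nu$ objects of the form $s+\varepsilon\xi$. Choose the $M\nu$ vectors $\xi$ in the unit disk, with distinct mutual distances and with distinct projections on every line joining a site to a marked object. Move $w_i'$ and $v_i$ along their pairs so that
$$|e_i|=\rho_{t_i}-(2+i)\varepsilon,\qquad |e_i'|=\rho_{t_i}+(2+i)\varepsilon,$$
exchanging these two lengths when $i\in S$.

For fixed $\nu$ and small $\varepsilon$, these $2^j$ datasets are tie-free and their rankings differ only by the intended exchanges. Indeed, distances that differ at $\varepsilon=0$ keep their order, and the remaining comparisons are of three kinds.

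- Distances among unmarked objects do not depend on $S$. They are distinct for small $\varepsilon>0$, since their squares are polynomials in $\varepsilon$ with distinct leading coefficients.
- Consider a marked object, initially at $z$, and two objects $s+\varepsilon\xi$ and $s+\varepsilon\xi'$. The squared distances differ by $2\varepsilon\langle s-z,\xi-\xi'\rangle+O(\varepsilon^2)$. This is nonzero, with a sign independent of $S$.
- Distances between unmarked objects at two sites $\rho_t$ apart lie within $2\varepsilon$ of $\rho_t$. The prescribed lengths with $t_i=t$ are distinct and lie below and above that interval.

The ranking for $S=\emptyset$ is therefore switchable.

Let $\nu\to\infty$ and put $\tau_t=1/M+2t/M^2$. Pairs within a site account for a limiting fraction $1/M$ of all pairs, and each two sites account for $2/M^2$. So the normalized ranks of $e_i$ and $e_i'$ tend to $\tau_{t_i-1}$ and $\tau_{t_i}$. By (6), the alternating sum of $G_j$ vanishes on every box $\prod_i[\tau_{t_i-1},\tau_{t_i}]$. Alternating sums add when boxes are joined, so it vanishes on every box whose corner coordinates are among the $\tau_t$. Letting $M\to\infty$ gives $\Delta G_j(u,u')=0$ for all $u,u'\in[0,1]^j$.

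**Additivity.** Let $E_i$ denote integration over $u_i$. Expanding $\prod_i\big(E_i+(1-E_i)\big)F_P$ gives the decomposition of Hoeffding (1948). Up to renaming variables, a term with $j$ factors of the form $1-E_i$ is $\int\Delta G_j(u,u')\,du'$. This is zero for $j\ge2$, so $F_P=\sum_i g_P(u_i)$ for some function $g_P$. Since $F_P(u,\dots,u)=F_1(u)$, we obtain
$$F_P(u_1,\dots,u_P)=\frac1P\sum_i g(u_i),\qquad g=F_1.\tag{7}$$

**The function $g$ is affine.** Take $P=j=2$ and $n-7$ planar points with distinct distances. For $1\le r\le\binom{n-7}2$, choose $\rho>0$ that exceeds exactly $r-1$ of these distances and equals none. Place the seven marked objects one at a time so that all four pairs $e_i,e_i'$ have length $\rho$, while every other new distance exceeds $\rho$ and equals no other distance. For this, put $h,w_1,w_2$ far from the unmarked points and from each other, and make the angle $v_1hv_2$ obtuse.

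Small perturbations now put the four pairs in any order at ranks $r,\dots,r+3$, without changing other ranks. Use the order $e_1,e_2,e_1',e_2'$. Exactly three matchings can contribute to (5), with signs $+,-,-$. Write $g_i=g((r-1+i)/Q)$. By (7), the rank sets $\{r,r+1\}$, $\{r,r+3\}$, $\{r+1,r+2\}$ and $\{r+2,r+3\}$ then give
$$0=g_0-\tfrac12(g_0+g_2)-g_1+g_2=\tfrac12(g_0-2g_1+g_2).$$
Thus $g$ is affine on the points $0,1/Q,\dots,\binom{n-7}2/Q$. These become dense in $[0,1]$ as $n\to\infty$, so $g$ is affine.

The staircase in (7) has area $1-\frac1P\sum_iu_i$, and every staircase has this form for some $P$. Hence $\Phi=a+bA$ on staircases, and by continuity on all of $\mathcal R$. ∎

## 4 Evaluation of Particular Criteria

### 4.1 Expected Value

The table shows two datasets on the line with profile $(2,2)$. Each has three equally likely partitions.

| Dataset | Ranks of the positive pairs | Mean AUCC | Mean Youden index |
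|---|---|---|---|
| 0, 1, 3, 7 | {1,4}, {3,5}, {2,6} | 1/2 | 1/3 |
| 0, 1, 5, 7 | {1,2}, {4,5}, {3,6} | 1/2 | 5/12 |

Such differences can persist in large samples. Take the profile $(n-1,1)$. For a slightly perturbed regular $n$-gon with $n$ odd, the curve returns to the diagonal after every $n$ pairs, so the mean Youden index tends to 0. For the points $2,4,\dots,2^n$, pairs are ranked first by their larger element. Isolating the $t$-th point then gives a Youden index of $(t/n)^2+O(1/n)$, and the mean tends to $1/3$.

### 4.2 Precision–Recall Curves and the Variance of AUCC

Let $m\ge2$, and consider a quadratic statistic in which $y_ry_s$ has coefficient $c_{rs}$ for $r<s$. Take four sequences that agree after rank 4 and whose first four entries have ones at $\{1,2\}$, $\{1,4\}$, $\{2,3\}$ and $\{3,4\}$. Summing the statistic over them with signs $+,-,-,+$ gives $c_{12}-c_{14}-c_{23}+c_{34}$. For a linear statistic this sum is zero.

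Jaskowiak and Costa (2023) propose areas under precision–recall curves as validity criteria. In its average-precision form, this area is
$$\frac1P\sum_r\frac{y_r(y_1+\dots+y_r)}r.$$
It is quadratic, with signed sum $1/(6P)\neq0$. By Theorem 1, it has a constant baseline over tie-free datasets exactly for the exceptional profiles.

Likewise, $\mathrm{AUCC}^2$ is quadratic, with signed sum $8/(PQ)^2$. The null variance of AUCC is therefore the same for all tie-free datasets exactly when (2) holds. In that case we may average over all rankings, which makes $y$ uniform on $\Omega$. The variance is then the classical Mann–Whitney value $(N+1)/(12PQ)$, despite the dependence among pairs.

## 5 Conclusions

The expected value property proved by Jaskowiak et al. (2022) determines AUCC among all summaries of the clustering ROC curve, up to an affine change of scale. Criteria that also use the numbers of positive and negative pairs have more freedom, and Theorem 1 describes it exactly for tie-free data. Any criterion outside that description needs a dataset-specific correction to be centered exactly.

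Our hypothesis concerns each profile separately, as is appropriate when partitions of different balance are compared. We do not classify the summaries whose mean is constant only after averaging over profiles. We also leave open whether the plane can be replaced by the line in Theorem 4.
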